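# The dimension of scale functions for one-sided Markov additive processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a one-sided Markov additive process with finitely many phases, the probabilities of reaching level $-a$ before crossing level $b$ are usually written as $W(b)W(a+b)^{-1}$. In the lattice case this requires the block $A_{-1}$ of downward rates to be nonsingular, and the scale matrix $W$ generally has entries of both signs. We determine how far these two limitations can be removed by allowing arbitrary factorisations $U(b)V(a+b)$, for $a,b>0$ and $a+b\le n$.

For an irreducible lattice process, the least inner dimension is $r_1+(n-2)(r_1-r_2)$, where $r_1$ and $r_2$ are the ranks of $A_{-1}$ and $A_{-1}A_0^{-1}A_{-1}$. With nonnegative factors, the least dimension is one if $r_1=1$, and of order $n$ otherwise. It is $n/2+O(\sqrt n)$ whenever $A_{-1}$ is nonsingular and there are at least two phases. For $r_1\ge2$, a dimension of order $\log n$ is necessary and sufficient for nonnegative factors to achieve an arbitrarily small error. For a non-lattice process with at least two phases, none of them a subordinator, no finite dimension achieves this once the interval is wide enough to allow a change of phase.

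## 1 Introduction

A Markov additive process (MAP) consists of a *level* $X$ and a *phase* $J$. The phase is a Markov chain on $E=\{1,\dots,N\}$, and it determines the law of the increments of the level. We consider *one-sided* MAPs. In the *lattice* case the level is an integer and decreases by unit steps. In the *non-lattice* case it is real and has no negative jumps.

Let $D_{a,b}$ be the matrix of probabilities, indexed by the initial and final phases, that $X$ reaches $-a$ before it crosses $b$. Much of the fluctuation theory of one-sided processes rests on the identity

$$D_{a,b}=W(b)W(a+b)^{-1},\tag{1}$$

which reduces a function of two variables to a *scale function* of one. For non-lattice MAPs it is due to Kyprianou and Palmowski [9] and Ivanovs and Palmowski [7], and Noba [10] has an operator version. For lattice processes, see Avram and Vidmar [1] when $N=1$, and Ivanovs, Latouche and Taylor [6] and Palmowski, Ramsden and Papaioannou [11] in general.

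Two limitations of (1) are pointed out in [6, Section 6]. First, the lattice version needs the matrix $A_{-1}$ of downward rates to be nonsingular, which excludes many queueing models. Both [6] and [11] give substitutes for the singular case. The one in [6] is equation (5) below, and it contains a third factor that depends on $a$. Second, the entries of $W$ have mixed signs, so that probabilities are obtained through cancellations.

We ask whether a better choice of scale function would remove these limitations. To that end we allow any factorisation

$$D_{a,b}=U(b)V(a+b),\qquad a,b>0,\quad a+b\le n,\tag{2}$$

with $U$ of size $N\times d$ and $V$ of size $d\times N$, and we look for the least *dimension* $d$. For an irreducible lattice MAP the answer is governed by

$$r_1=\operatorname{rank}A_{-1},\qquad r_2=\operatorname{rank}(A_{-1}A_0^{-1}A_{-1}),\tag{3}$$

where $A_0$ contains the rates within a level. If $r_1=1$, there are nonnegative factors of dimension one. If $r_1\ge2$, the least dimension is as follows, with implied constants that depend on the process.

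| Factors | Exact | With arbitrarily small error |
|---|---|---|
| real | $r_1+(n-2)(r_1-r_2)$ | at most $N$ |
| nonnegative | of order $n$; equal to $n/2+O(\sqrt n)$ if $A_{-1}$ is nonsingular | of order $\log n$ |

Thus nonsingularity may be weakened to $r_1=r_2$, and no further. The $M/E_2/2$ queue already violates this condition. Mixed signs, on the other hand, are unavoidable in bounded dimension as soon as $r_1\ge2$, even if a small fixed relative error is tolerated. In the nonsingular case the cost of removing them is asymptotically one dimension for every two levels, whatever the rates and the number $N\ge2$ of phases.

Problem (2) is a completion problem for a block triangular array. For real factors we use the minimal rank formula of Woerdeman [13], and the work consists in identifying the ranks. Our main results are those on nonnegative factors, to which that formula does not apply. It is known that nonnegative rank may greatly exceed rank, see Beasley and Laffey [2], but here a lower bound must hold for every choice of the unspecified entries. Kubjas and Metsälampi [8] study completions of small nonnegative rank. We know of no earlier bounds of this kind for exit probabilities.

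Section 2 contains the notation and two preliminary lemmas. Real factors are treated in Section 3 and nonnegative factors in Section 4. In Section 5 we turn to approximations, and this also settles the non-lattice case. Section 6 comments on the scope of the results.

## 2 Preliminaries

### 2.1 Notation and assumptions

We follow the notation of [6]. The level starts at $0$. The generator $Q$ of $J$ is irreducible and may be defective, in which case the process is eventually killed. For an event $\mathcal A$ and a time $\tau$, the matrix $\mathrm P[\mathcal A,J_\tau]$ has entries $\mathrm P[\mathcal A,\tau<\infty,J_\tau=j\mid J_0=i]$. We set

$$\tau_x=\inf\{t\ge0:X_t=x\},\qquad \tau_x^+=\inf\{t\ge0:X_t\ge x\},\qquad D_{a,b}=\mathrm P[\tau_{-a}<\tau_b^+,J_{\tau_{-a}}].$$

It is convenient to measure levels downward from the upper barrier, and to write $D(b,m)=D_{m-b,b}$ for $0<b\le m$. Since no level is skipped on the way down,

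$$D(b,m)=D(b,c)D(c,m),\qquad b\le c\le m.\tag{4}$$

Inequalities between matrices are entrywise, $\mathbf 1$ is a column of ones, and $\|\cdot\|$ is the largest absolute value of an entry.

**Definition 2.1.** A *scale representation* of width $n$ and dimension $d$ consists of real $N\times d$ matrices $U(b)$ and $d\times N$ matrices $V(m)$ such that $U(b)V(m)=D(b,m)$ for $0<b<m\le n$. An *$\varepsilon$-representation* only has to satisfy

$$\|U(b)V(m)-D(b,m)\|\le\varepsilon\|D(b,m)\|,\qquad 0<b<m\le n.$$

Either is *nonnegative* if all the $U(b)$ and $V(m)$ are. We write $d(n)$, $d_+(n)$ and $d_+(n,\varepsilon)$ for the least dimension of a representation, a nonnegative representation and a nonnegative $\varepsilon$-representation, respectively.

In the lattice case $b$, $m$ and $n\ge2$ are integers. The factors may depend on $n$ and $\varepsilon$, and no regularity is imposed on them. We do not require $U(b)V(b)=I$, and this only strengthens the lower bounds.

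### 2.2 The lattice case

Here $(X,J)$ is a continuous-time Markov chain on $\mathbb Z\times E$, and $A_k$, $k\ge-1$, is the block of rates from a level to the level $k$ units higher. We put $F(z)=\sum_{k\ge-1}z^{k+1}A_k$. As in [6], **we assume throughout that $(X,J)$ is irreducible**. In particular, it cannot remain forever in a finite set of states, and so $A_0$ is nonsingular.

The process is called *null recurrent* if $Q\mathbf 1=\mathbf 0$ and $\boldsymbol\pi\sum_kkA_k\mathbf 1=0$, where $\boldsymbol\pi$ is the stationary vector of $Q$. Otherwise it is *transient*.

The first passage matrix $G$ satisfies $\mathrm P[J_{\tau_{-a}}]=G^a$, so that $D_{a,b}\uparrow G^a$ as $b\to\infty$. It is stochastic in the null recurrent case. Let $\Xi(m)$ and $\Theta(m)$, $m\geq 1$, be the matrices of expected sojourn times in level $0$ before $\tau_m^+$ and before $\tau_{-m}$. Each is the Green matrix of a transient chain on $E$, and is therefore nonsingular. Let $R$ be the minimal nonnegative solution of $\sum_{k\ge-1}R^{k+1}A_k=0$. By [6, Lemmas 6.1 and 6.4],

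$$D(b,m)=\Xi(b)R^{m-b}\,\Xi(m)^{-1},\qquad 1\le b\le m,\tag{5}$$

$$\Theta(a)R^a=G^a\,\Xi(a),\qquad a\ge1.\tag{6}$$

In the transient case, $\Xi(m)$ increases to a finite nonsingular matrix $H$, and $GH=HR$; see [6, Lemma 4.1, Proposition 4.5 and Remark 5.1].

Finally, conditioning on the first transition gives

$$A_{-1}+\sum_{k=0}^{b-1}A_kD(b-k,b+1)=0,\qquad b\ge1.\tag{7}$$

**Lemma 2.2.** *For $a,b\ge1$, the matrices $D_{a,b}$, $R^a$ and $G^a$ have the same rank $r_a\ge1$. The values $r_1$ and $r_2$ are given by (3), and $r_2$ is also the rank of $D_{1,1}^2$.*

**Proof.** The ranks agree by (5) and (6), and $G^a\ne0$ by irreducibility. Equation (7) with $b=1$ and $b=2$ gives

$$D_{1,1}=(-A_0)^{-1}A_{-1},\qquad D_{1,2}=D_{1,1}+(-A_0)^{-1}A_1D_{2,1}.$$

As $D_{2,1}=D_{1,1}D_{1,2}$, we obtain $(I-S)D_{2,1}=D_{1,1}^2$ with $S=D_{1,1}(-A_0)^{-1}A_1$. The matrix $S^k$ contains the probabilities that the first $2k$ changes of level are $-1,+1,\dots,-1,+1$. Hence $S^k\to0$, so $I-S$ is nonsingular, and the claims follow. $\square$

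**Lemma 2.3.** *There are a nonempty set $E^*\subseteq E$ and positive integers $a_0,b_0$ such that, for $a\ge a_0$ and $b\ge b_0$, the columns of $G^a$ and of $D_{a,b}$ indexed by $E^*$ are strictly positive, and their other columns are zero. Moreover, the spectral radius $\rho$ of $G$ is positive, and*

$$\rho^{-a}G^a\to\boldsymbol x\boldsymbol y\quad\text{as } a\to\infty,$$

*where the column $\boldsymbol x$ is strictly positive, $G\boldsymbol x=\rho\boldsymbol x$, and the row $\boldsymbol y\ge0$ satisfies $\boldsymbol y\boldsymbol x=1$.*

**Proof.** Let $E^*$ be the set of phases that lie on a cycle of the graph of $G$. It is nonempty because $G$ is not nilpotent.

Take $j\in E^*$ with $(G^k)_{jj}>0$, any phase $i$, and $0\le e<k$. By irreducibility there is a path from $(0,i)$ to $(-e,j)$. Append to it $p$ translated copies of a path from $(0,j)$ that ends with its first visit to level $-k$, in phase $j$. For large $p$, the resulting path ends with its first visit to level $-e-pk$. Thus $(G^a)_{ij}>0$ for all large $a$.

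In particular, every phase leads to every phase of $E^*$ in the graph of $G$. A phase that can be reached from $E^*$ therefore lies on a cycle, so $E^*$ is closed. A path of length $N$ or more meets a cycle, and so it ends in $E^*$. This proves the statement about $G^a$. For large $b$, the matrix $D_{1,b}$ has the same zero pattern as $G$, and the statement about $D_{a,b}$ follows from (4).

The matrix $G$ is block triangular, with a primitive diagonal block on $E^*$ and a nilpotent one on the complement. The limit follows from the Perron–Frobenius theorem, with $\boldsymbol x$ positive on $E^*$. Then $\boldsymbol x=\rho^{-a_0}G^{a_0}\boldsymbol x$ is positive everywhere. $\square$

### 2.3 The non-lattice case

While $J=i$, the level evolves as a Lévy process without negative jumps, and a change of phase may be accompanied by a nonnegative jump. We assume that none of these Lévy processes is a subordinator. By [7, Theorem 1], in the form stated in [6, Section 6.1], there are nonsingular matrices $W(x)$, $x>0$, such that (1) holds for all $a,b>0$. Hence $d(n)\le N$ for every $n$.

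## 3 Scale representations and the matrix $A_{-1}$

In this section and the next, the process is a lattice MAP.

### 3.1 The least dimension

**Theorem 3.1.** *For every $n\ge2$, we have $d(n)=r_1+(n-2)(r_1-r_2)$.*

**Proof.** The number $d(n)$ is the least rank of a block matrix, with block rows $1\le b\le n-1$ and block columns $2\le m\le n$, whose blocks for $b<m$ are prescribed to be $D(b,m)$. For $c<e$, the submatrix with $b\le c$ and $m\ge e$ contains $D(c,e)$, and it factors through $D(c,e)$ by (4). Its rank is therefore $r_{e-c}$. The result now follows from Woerdeman's formula [13], whose argument we repeat for completeness.

The first block row is fully prescribed and has rank $r_1$. Adjoin block row $c$, where $2\le c\le n-1$. On the columns $m\ge c+1$, this raises the rank from $r_2$ to $r_1$. On these columns, then, $r_1-r_2$ of the new rows are independent modulo the earlier rows, and every other new row is a linear combination of these and the earlier rows. Consequently the rank of the whole matrix rises by at least $r_1-r_2$. It rises by exactly that amount if we complete the chosen rows by zeros and the other new rows by the same linear combinations. $\square$

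### 3.2 Equal ranks

When the dimension is bounded, it is attained by a scale function with the usual transform. The next statement is a lattice counterpart of the rectangular scale matrices that Ivanovs [5] uses for non-lattice MAPs with monotone phases. For nonsingular $A_{-1}$ and $B=I$, it reduces to [6, Lemmas 6.7 and 6.8].

**Proposition 3.2.** *Assume that $r_1=r_2=r$, and write $A_{-1}=BC$ with $B$ of size $N\times r$ and $C$ of size $r\times N$. There are $N\times r$ matrices $w(k)$, with $Cw(k)$ nonsingular, such that*

$$D_{a,b}=w(b)\,\bigl(Cw(a+b)\bigr)^{-1}C,\qquad a,b\ge1,\tag{8}$$

*and $F(z)\sum_{k\ge1}z^kw(k)=zB$ for small $|z|$. If $r=1$, all the factors in (8) may be taken nonnegative.*

**Proof.** The matrix $D_{1,b}$ is the product of the expected sojourn times in level $0$ before $\tau_{-1}\wedge\tau_b^+$ and of $A_{-1}$. Hence $D_{1,b}=B_bC$, where $B_b\ge0$ if $B\ge0$.

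Put $Z_b=CB_b$. Both $D_{1,1}^2=B_1Z_1C$ and $D_{2,b}=B_bZ_{b+1}C$ have rank $r$, so every $Z_b$ is nonsingular. Define

$$w(k)=B_k(Z_1\cdots Z_k)^{-1}.$$

Then $Cw(k)=(Z_1\cdots Z_{k-1})^{-1}$ and $D_{1,k}w(k+1)=w(k)$. By (4), it follows that $D(b,m)w(m)=w(b)$. For $b<m$ we may write $D(b,m)=YC$, and multiplication by $w(m)$ shows that $Y=w(b)(Cw(m))^{-1}$. This is (8).

Next, $A_{-1}w(1)=B$, and multiplying (7) by $w(b+1)$ gives

$$A_{-1}w(b+1)+\sum_{k=0}^{b-1}A_kw(b-k)=0.$$

These are the coefficients of the transform identity. Since $C$ has a right inverse, $B_b$ converges to some $B_\infty$ with $G=B_\infty C$. The limit $CB_\infty$ of $Z_b$ is nonsingular because $G^2$ has rank $r$. Thus $w(k)$ grows at most geometrically, and the series converges near $0$.

If $r=1$, we may choose $B,C\ge0$. Then $w(k)\ge0$ and $Cw(k)>0$. $\square$

### 3.3 Unequal ranks

If $r_1>r_2$, nothing is gained by combining several scale functions through sums, products and inverses.

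**Corollary 3.3.** *Assume that $r_1>r_2$. There do not exist an integer $p$, vectors $\boldsymbol u_b,\boldsymbol v_m\in\mathbb R^p$, a matrix polynomial $P$ and a scalar polynomial $q$ such that*

$$q(\boldsymbol u_b,\boldsymbol v_m)\ne0\quad\text{and}\quad D(b,m)=P(\boldsymbol u_b,\boldsymbol v_m)/q(\boldsymbol u_b,\boldsymbol v_m)\qquad\text{for all }1\le b<m.$$

**Proof.** Let $f$ be the sum of the squares of the minors of order $r_1$ of $P$. By Lemma 2.2, $f(\boldsymbol u_b,\boldsymbol v_m)$ is nonzero for $m=b+1$ and zero for $m>b+1$. The matrix $[f(\boldsymbol u_b,\boldsymbol v_{c+1})]_{1\le b,c\le k}$ is therefore triangular of rank $k$, for every $k$. But its rank is at most the number of monomials in $f$. $\square$

**Example 3.4.** Consider the level-independent part of the $M/E_2/2$ queue, with arrival rate $\lambda>0$ and service stages of rate one. The level is the number of customers, and the phase is the number of servers in their second stage. With $\gamma=\lambda+2$, the nonzero blocks are

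$$A_{-1}=\begin{bmatrix}0&0&0\\1&0&0\\0&2&0\end{bmatrix},\qquad A_0=\begin{bmatrix}-\gamma&2&0\\0&-\gamma&1\\0&0&-\gamma\end{bmatrix},\qquad A_1=\lambda I.$$

This MAP is irreducible, and

$$A_{-1}(-A_0)^{-1}A_{-1}=\frac2{\gamma^3}\begin{bmatrix}0\\1\\\gamma\end{bmatrix}\begin{bmatrix}\gamma&2&0\end{bmatrix}.$$

Thus $r_1=2$ and $r_2=1$, so that $d(n)=n$ for every $\lambda$. By contrast, an $M/PH/1$ queue has $r_1=1$ and $d(n)=1$.

## 4 Nonnegative scale representations

### 4.1 Lattice MAPs, arbitrary $A_{-1}$

The exit probabilities have a natural low-rank continuation across the diagonal. We first show that this continuation has entries which no nonnegative representation can reproduce.

Let $\nu$ be the least positive integer with $r_\nu=r_{\nu+1}$. Then $\mathbb R^N=\operatorname{im}R^\nu\oplus\ker R^\nu$, and $R$ is invertible on the first summand. For $k\in\mathbb Z$, let $R^{[k]}$ act as the $k$th power of $R$ on the first summand and as zero on the second. Define $G^{[k]}$ in the same way. For all $b,m\ge1$, put

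$$K(b,m)=\Xi(b)R^{[m-b]}\,\Xi(m)^{-1}=\bigl(\Xi(b)R^{[-b]}\bigr)\bigl(R^{[m]}\Xi(m)^{-1}\bigr).$$

As a block matrix, $K$ has rank at most $N$. By (5),

$$K(b,m)=D(b,m)\qquad\text{for }m-b\ge\nu.\tag{9}$$

**Lemma 4.1.** *Assume that $r_1\ge2$. There is an integer $b_*$ such that the following holds for all $b\ge b_*$.*

1. *If $r_1=r_2$, then $K(b,b-1)$ has a negative entry.*
2. *If $r_1>r_2$, then $D(b,b+1)-K(b,b+1)$ has a negative entry.*

**Proof.** In the first case $\nu=1$. Write $M^+$ for the Moore–Penrose inverse of $M$. We use two standard facts from [3]: $MM^+M=M$, and $M\mapsto M^+$ is continuous on the matrices of any given rank.

By (5), the matrix $Y=\Xi(b+1)^{-1}D_{3,b-2}^+\,\Xi(b-2)$ satisfies $R^3YR^3=R^3$. Multiplying on both sides by $R^{[-2]}$ gives $RYR=R^{[-1]}$, that is,

$$K(b,b-1)=D_{1,b}\,D_{3,b-2}^+\,D_{1,b-2}.$$

By Lemma 2.2, $D_{3,b-2}$ has the same rank as its limit $G^3$. Hence $K(b,b-1)$ converges to $G(G^3)^+G$, which equals $G^{[-1]}$ by the same calculation. It suffices to show that $G^{[-1]}$ has a negative entry.

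Suppose that $G^{[-1]}\ge0$. By Lemma 2.3, every column of the projection $G^{[0]}=G^{a_0}(G^{[-1]})^{a_0}$ is then either zero or strictly positive. Its principal submatrix on the nonzero columns is strictly positive and idempotent, so it has trace one by Perron's theorem. Thus $G^{[0]}$ has trace one. This is a contradiction, because $G^{[0]}$ is a projection of rank $r_1\ge2$.

In the second case, the matrix

$$D(b,b+1)-K(b,b+1)=\Xi(b)(R-R^{[1]})\,\Xi(b+1)^{-1}$$

is nonzero, since $R^{[1]}$ has rank $r_\nu<r_1$. By (5), it annihilates the columns of $D_{a,b+1}$ for $a\ge\nu$. One of these columns is strictly positive if also $a\ge a_0$ and $b\ge b_0$. A nonzero matrix that annihilates a strictly positive vector has a negative entry. $\square$

**Theorem 4.2.** *If $r_1=1$, then $d_+(n)=1$ for all $n\ge 2$. If $r_1\ge2$, then*

$$n/2-O(1)\le d_+(n)\le N(n-1).$$

**Proof.** If $r_1=1$, then $r_2=1$ by Lemma 2.2, and Proposition 3.2 applies. The upper bound $N(n-1)$ is obtained by giving each pair $(b,i)$ its own coordinate. If $r_1>r_2$, Theorem 3.1 gives $d_+(n)\ge n$.

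There remains the case $r_1=r_2\ge2$. Put

$$b_s=b_*+2s,\qquad m_s=b_s-1,\qquad 1\le s\le k=\lfloor(n-1-b_*)/2\rfloor,\tag{10}$$

and let $(i_s,j_s)$ be the position of a negative entry of $K(b_s,m_s)$. Given a nonnegative representation of dimension $d$, define

$$\boldsymbol u_s=\text{row }i_s\text{ of }U(b_s),\qquad \boldsymbol v_t=\text{column }j_t\text{ of }V(m_t),\qquad M_{st}=K(b_s,m_t)_{i_sj_t}.\tag{11}$$

For $s<t$ we have $m_t>b_s$, so that $\boldsymbol u_s\cdot\boldsymbol v_t=M_{st}$ by (9). On the diagonal, $\boldsymbol u_s\cdot\boldsymbol v_s\ge0>M_{ss}$. The matrix $[\boldsymbol u_s\cdot\boldsymbol v_t-M_{st}]$ is thus triangular and nonsingular. Its rank is at most $d+N$, and so $d\ge k-N$. $\square$

### 4.2 Lattice MAPs, nonsingular $A_{-1}$

The argument above uses a single entry for every two levels. Nevertheless, it gives the correct constant for every lattice MAP with $N\ge2$ to which (1) applies.

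**Theorem 4.3.** *If $A_{-1}$ is nonsingular and $N\ge2$, then*

$$n/2-O(1)\le d_+(n)\le n/2+O(\sqrt n).$$

**Proof.** Only the upper bound remains to be proved. By Lemma 2.2, the matrices $R$, $G$ and $D(b,m)$ are nonsingular. Hence $K(b,m)=D(b,m)$ for all $m\ge b$. Also $E^*=E$, so that $D_{a,b}$ is strictly positive for $a\ge a_0$ and $b\ge b_0$.

Let $h=\max(a_0,\lceil\sqrt n\rceil)$. Starting at $b_0$, take consecutive intervals $\mathcal I_1,\dots,\mathcal I_{\lceil n/h\rceil}$ of $h$ integers each. We shall represent $D(b,m)$ for all $b<m$ in their union. The rows with $b<b_0$ cost at most $Nb_0$ further dimensions. Note that nonnegative factorisations are added by concatenating their factors, which adds their dimensions.

*Step 1: one interval.* For $b,m\in\mathcal I_q$, put

$$K_q(b,m)=K(b,m)+\kappa\,\mathbb 1_{\{m\le2\lfloor b/2\rfloor\}}\,\mathbf 1\mathbf 1^{T}.$$

The indicator is zero for $m>b$ and one for $m<b$, and $K(b,b)=I$. For large $\kappa$, therefore, $K_q$ is a nonnegative matrix of order $Nh$ which agrees with $D$ for $m>b$. Since $\lfloor b/2\rfloor$ takes at most $h/2+1$ values on $\mathcal I_q$,

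$$\operatorname{rank}K_q\le N+1+h/2.\tag{12}$$

*Step 2: sharing coordinates.* Let $0<\delta<1$. We use one set of $Nh$ coordinates for all the intervals of even index, and another set for those of odd index. In the appropriate set, take $\delta^{-p}I_{Nh}$ as the left factor on $\mathcal I_p$, and $\delta^qK_q$ as the right factor on $\mathcal I_q$.

This is a nonnegative factorisation of dimension $2Nh$. Its product on $\mathcal I_p\times\mathcal I_q$ is $\delta^{q-p}K_q$ if $q-p$ is even, and zero if $q-p$ is odd. It has the required values when $p=q$.

*Step 3: the remainder.* Fix $q\ge2$. We factorise the difference between $D$ and the product of Step 2 on $(\mathcal I_1\cup\dots\cup\mathcal I_{q-1})\times\mathcal I_q$.

Let $c=\min\mathcal I_q$, and let $T$ be the $N\times Nh$ matrix $[D(c,m)]_{m\in\mathcal I_q}$. It has no zero column, so the row $\boldsymbol t=\mathbf 1^TT$ is strictly positive. Let $\mathcal V$ be the space spanned by $\boldsymbol t$ and the rows of $K_q$, and let $\boldsymbol t,\boldsymbol z_1,\dots,\boldsymbol z_e$ be a basis of it. Then $e\le\operatorname{rank}K_q$. For small $\theta>0$, the $e+1$ vectors

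$$\boldsymbol t+\theta\boldsymbol z_1,\quad\dots,\quad\boldsymbol t+\theta\boldsymbol z_e,\quad\boldsymbol t-\theta(\boldsymbol z_1+\dots+\boldsymbol z_e)\tag{13}$$

are strictly positive. They form a basis of $\mathcal V$ and their mean is $\boldsymbol t$. Hence $\boldsymbol t$ lies in the interior, relative to $\mathcal V$, of the cone that they generate.

Take $b\in\mathcal I_p$ with $p<q$, and let $\boldsymbol s$ be row $i$ of $D(b,c)$. If $q-p$ is odd, row $(b,i)$ of the difference is $\boldsymbol sT$, by (4). If $q-p$ is even, it is $\boldsymbol sT-\delta^{q-p}\boldsymbol k$, where $\boldsymbol k$ is a row of $K_q$. In the even case $c-b>h\ge a_0$, so all the entries of the finitely many rows $\boldsymbol s$ concerned are at least some $\sigma>0$, which does not depend on $\delta$. Write

$$\boldsymbol sT-\delta^{q-p}\boldsymbol k=(\boldsymbol s-\sigma\mathbf 1^T)T+(\sigma\boldsymbol t-\delta^{q-p}\boldsymbol k).$$

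For small $\delta$, the last term belongs to the cone generated by (13). Every row of the difference is then a nonnegative combination of the $N$ rows of $T$ and the vectors (13). By (12), this is a nonnegative factorisation of dimension at most $2N+2+h/2$. We extend its factors by zero to the other rows and columns.

There are finitely many values of $q$, so one $\delta$ serves for all of them. Adding the pieces, we obtain an exact nonnegative representation of dimension at most

$$Nb_0+2Nh+\lceil n/h\rceil\,(2N+2+h/2)=n/2+O(\sqrt n).\qquad\square$$

## 5 Approximate scale representations

### 5.1 The lattice case

With real factors, the obstruction of Section 3 disappears as soon as an error is allowed. Indeed, $R_\delta=R+\delta I$ is nonsingular for small $\delta>0$, and by (5) the product of $\Xi(b)R_\delta^{-b}$ and $R_\delta^m\,\Xi(m)^{-1}$ tends to $D(b,m)$ as $\delta\downarrow0$. So dimension $N$ is enough for every $\varepsilon>0$. With nonnegative factors, the dimension drops considerably but remains unbounded.

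**Theorem 5.1.** *For a lattice MAP, the following statements hold.*

1. *For all $n\ge2$ and $\varepsilon>0$, we have $d_+(n,\varepsilon)\le N\lceil\log_2n\rceil$.*
2. *If $r_1\ge2$, then $\lim_{\varepsilon\downarrow0}d_+(n,\varepsilon)\ge\frac12\log_3n-O(1)$.*
3. *If $r_1\ge2$, there is $\varepsilon_0>0$, depending only on the process, such that*
$$d_+(n,\varepsilon_0)\ge\Bigl(\frac12-o(1)\Bigr)\frac{\log n}{\log\log\log n}\qquad\text{as }n\to\infty.$$

The lower bounds rest on two lemmas about nonnegative vectors. Their prototype is the elementary bound $k\le2^d$ for skew systems of $k$ pairs of subsets of a $d$-element set, see for instance [4]. In that setting the inner products vanish on the diagonal, so that it is enough to compare supports. This is not the case here.

**Lemma 5.2.** *Let $M$ be a real $k\times k$ matrix of rank at most $r$. Suppose that $\boldsymbol u_s^p,\boldsymbol v_s^p$, for $1\le s\le k$ and $p\ge1$, are nonnegative vectors in $\mathbb R^d$ such that*

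- *$\boldsymbol u_s^p\cdot\boldsymbol v_t^p\to M_{st}$ as $p\to\infty$, for all $s<t$;*
- *for each $s$, either $M_{ss}<0$ or $M_{ss}>\limsup_p\boldsymbol u_s^p\cdot\boldsymbol v_s^p$.*

*Then $k<3^{2d+r}$.*

**Proof.** We use induction on $2d+r$, allowing $d=0$. The diagonal entries of $M$ are nonzero, so $r=0$ forces $k=0$. Suppose that $r\ge1$ and $k\ge3^{2d+r}$. Take three consecutive intervals of indices $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each of size $3^{2d+r-1}$.

Assume first that $M$ vanishes on $\mathcal I_1\times\mathcal I_3$. Its principal submatrix on $\mathcal I_1\cup\mathcal I_3$ is then block triangular, and the block on $\mathcal I_3$ is nonzero. So the block on $\mathcal I_1$ has rank at most $r-1$. The induction hypothesis gives $|\mathcal I_1|<3^{2d+r-1}$, a contradiction.

Otherwise, $M_{s't'}>0$ for some $s'\in\mathcal I_1$ and $t'\in\mathcal I_3$, and in particular $d\ge1$. By nonnegativity, the products of coordinates $u_s^p(l)v_t^p(l)$ are bounded in $p$ whenever $s<t$. Pass to a subsequence along which they all converge, and choose a coordinate $l$ with $u_{s'}^p(l)v_{t'}^p(l)\to\gamma>0$. For all $s,t\in\mathcal I_2$, in any order,

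$$u_s^p(l)v_t^p(l)=\frac{u_s^p(l)v_{t'}^p(l)\cdot u_{s'}^p(l)v_t^p(l)}{u_{s'}^p(l)v_{t'}^p(l)}\longrightarrow\frac{f_sg_t}{\gamma},$$

where $f_s,g_t\ge0$ are the limits of the two products in the numerator. Delete coordinate $l$, and replace $M$ by $[M_{st}-f_sg_t/\gamma]_{s,t\in\mathcal I_2}$. Both hypotheses are preserved, with $d-1$ and $r+1$ in place of $d$ and $r$. The induction hypothesis gives $|\mathcal I_2|<3^{2d+r-1}$, again a contradiction. $\square$

**Lemma 5.3.** *Let $0<\eta<1$ and $d\ge1$. Suppose that the nonnegative vectors $\boldsymbol u_s,\boldsymbol v_s\in\mathbb R^d$, $1\le s\le k$, satisfy*

$$\boldsymbol u_s\cdot\boldsymbol v_t\le1\quad\text{for }s\le t,\qquad\qquad\boldsymbol u_s\cdot\boldsymbol v_t\ge\boldsymbol u_s\cdot\boldsymbol v_s+3\eta\quad\text{for }s<t.$$

*Then $k\le\bigl(2+\log(d/\eta)/\log(1+\eta)\bigr)^d$.*

**Proof.** Put $\bar v_s(l)=\max_{t\ge s}v_t(l)$. This is nonincreasing in $s$, and $u_s(l)\bar v_s(l)\le1$. Let $e=\lceil\log(d/\eta)/\log(1+\eta)\rceil$, and let $z_s(l)$ be the least of the numbers $1,(1+\eta)^{-1},\dots,(1+\eta)^{-e}$ for which $v_s(l)\le z_s(l)\bar v_s(l)$. By minimality, and because $(1+\eta)^{-e}\le\eta/d$,

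$$z_s(l)\bar v_s(l)\le(1+\eta)v_s(l)+(\eta/d)\,\bar v_s(l).$$

Suppose that $\boldsymbol z_s=\boldsymbol z_t$ for some $s<t$. Then $v_t(l)\le z_t(l)\bar v_t(l)\le z_s(l)\bar v_s(l)$ for all $l$, and so

$$\boldsymbol u_s\cdot\boldsymbol v_t\le(1+\eta)\,\boldsymbol u_s\cdot\boldsymbol v_s+\eta\le\boldsymbol u_s\cdot\boldsymbol v_s+2\eta.$$

This contradicts the hypothesis. The vectors $\boldsymbol z_s$ are therefore distinct, and $k\le(e+1)^d$. $\square$

**Proof of Theorem 5.1.**

*Part 1.* We combine the usual dyadic splitting of a triangle with geometric weights. Such weights are familiar from the approximation of semiseparable matrices by generators [12].

For $0\le j<\lceil\log_2n\rceil$, let $\beta_j(b)$ be the coefficient of $2^j$ in the binary expansion of $b-1$. Put $p_j(b)=\lfloor(b-1)/2^{j+1}\rfloor$ and $c_j(b)=2^{j+1}p_j(b)+2^j+1$. Then $b<c_j(b)$ if $\beta_j(b)=0$, and $b\ge c_j(b)$ if $\beta_j(b)=1$. Define

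$$U_j(b)=\delta^{-p_j(b)}D(b,c_j(b))\ \text{ if }\beta_j(b)=0,\qquad V_j(m)=\delta^{p_j(m)}D(c_j(m),m)\ \text{ if }\beta_j(m)=1,$$

and let these matrices be zero otherwise.

If $b<m$, then $p_j(b)\le p_j(m)$ for all $j$. Exactly one $j$ satisfies $p_j(b)=p_j(m)$, $\beta_j(b)=0$ and $\beta_j(m)=1$, namely the highest position at which the two expansions differ. For this $j$ we have $U_j(b)V_j(m)=D(b,m)$ by (4). All the other products are $O(\delta)$. There are finitely many pairs $(b,m)$ and every $D(b,m)$ is nonzero, so concatenation gives an $\varepsilon$-representation when $\delta$ is small.

*Part 2.* Let $d$ be the limit, which exists by monotonicity and Part 1. For each $p$, take a nonnegative $(1/p)$-representation of dimension $d$.

If $r_1=r_2$, choose $b_s$ and $m_s$ as in (10). If $r_1>r_2$, choose $b_s=b_*+\nu s$ and $m_s=b_s+1$, for $1\le s\le k=\lfloor(n-1-b_*)/\nu\rfloor$. In both cases, let $(i_s,j_s)$ be the position of the negative entry given by Lemma 4.1 at $b_s$, and define $\boldsymbol u_s^p$, $\boldsymbol v_t^p$ and $M$ by (11).

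For $s<t$ we have $m_t-b_s\ge\nu$, so that $\boldsymbol u_s^p\cdot\boldsymbol v_t^p\to M_{st}$ by (9). In the first case $M_{ss}<0$. In the second, $\boldsymbol u_s^p\cdot\boldsymbol v_s^p\to D(b_s,b_s+1)_{i_sj_s}<M_{ss}$. Lemma 5.2 gives $2d+N>\log_3k=\log_3n-O(1)$.

*Part 3.* We first show that

$$\sup\bigl\{\rho^{-a}\|D_{a,b}-G^a\|:\ 1\le a\le\sqrt n,\ b\ge n/2\bigr\}\to0\qquad\text{as }n\to\infty.\tag{14}$$

In the transient case, this follows from

$$D_{a,b}-G^a=\Xi(b)R^a\,\Xi(a+b)^{-1}-HR^aH^{-1},$$

because $\Xi(b)\to H$ and the sequence $\rho^{-a}R^a=H^{-1}\rho^{-a}G^aH$ is bounded.

In the null recurrent case $\rho=1$. The equation $Q\boldsymbol f=-\sum_kkA_k\mathbf 1$ has a solution, and we may take $\boldsymbol f\ge0$ by adding a constant. The process $a+X_t+f_{J_t}$, stopped at $\tau_{-a}$, is a nonnegative martingale. The maximal inequality gives

$$\|G^a-D_{a,b}\|\le\max_i\mathrm P[\tau_b^+<\tau_{-a}\mid J_0=i]\le(a+\|\boldsymbol f\|)/b,$$

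and (14) follows.

Now $G-\rho\boldsymbol x\boldsymbol y$ is nonzero because $r_1\ge2$, and it annihilates the strictly positive vector $\boldsymbol x$. Hence there are phases $i,j$ with

$$\alpha:=G_{ij}/\rho<\beta:=x_iy_j.$$

Put $\theta=(\beta-\alpha)/8$. By Lemma 2.3, we may choose an integer $g\ge1$ and $\varepsilon_0>0$ such that

$$|\rho^{-a}(G^a)_{ij}-\beta|\le\theta\ \text{ for }a>g,\qquad\qquad\varepsilon_0\sup_{a\ge1}\rho^{-a}\|G^a\|\le\theta.$$

Take $n$ so large that the supremum in (14) is at most $\theta$ and $\lceil n/2\rceil+\sqrt n+1\le n$. Let $b_s=\lceil n/2\rceil+sg$ for $1\le s\le k=\lfloor\sqrt n/g\rfloor$.

Given a nonnegative $\varepsilon_0$-representation of dimension $d$, let $\boldsymbol u_s$ be row $i$ of $\rho^{b_s}U(b_s)$, and let $\boldsymbol v_t$ be column $j$ of $\rho^{-b_t-1}V(b_t+1)$. For $s\le t$, put $a=(t-s)g+1\le\sqrt n$. Since $\|D_{a,b}\|\le\|G^a\|$, the product $\boldsymbol u_s\cdot\boldsymbol v_t$ is within $2\theta$ of $\rho^{-a}(G^a)_{ij}$. Thus

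$$\boldsymbol u_s\cdot\boldsymbol v_s\le\alpha+2\theta,\qquad\qquad|\boldsymbol u_s\cdot\boldsymbol v_t-\beta|\le3\theta\quad\text{for }s<t.$$

After each $\boldsymbol u_s$ is divided by $2\beta$, Lemma 5.3 applies with $\eta=\theta/(2\beta)$. If $d\le\log n$, it yields

$$\tfrac12\log n-O(1)\le d\,\bigl(\log\log\log n+O(1)\bigr),$$

which is the required bound. If $d>\log n$, there is nothing to prove. $\square$

### 5.2 The non-lattice case

Assume that $N\ge2$. For $i\ne j$ with $Q_{ij}>0$, consider the law of the jump that accompanies a change of phase from $i$ to $j$. Let $n_0$ be the least point in the supports of these laws. In particular, $n_0=0$ if some change of phase can occur without a jump, as it does for a Markov modulated Brownian motion.

**Theorem 5.4.** *Under the assumptions of Section 2.3, let $N\ge2$ and let $n>n_0$ be real. Then $d_+(n,\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. In particular, there is no nonnegative scale representation of width $n$ in any finite dimension.*

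**Proof.** Let $n_0<b<m$. Each of the underlying Lévy processes, started inside a bounded interval and killed at any finite rate, leaves the interval at its lower end with positive probability. This is the scalar case of (1). Hence the diagonal of $D(b,m)$ is strictly positive.

Choose $i\ne j$ at which $n_0$ is attained, and $0<\delta<\min\{(b-n_0)/2,\,m-b\}$. Start in phase $i$. With positive probability, the first change of phase leads to $j$, occurs before $|X|$ reaches $\delta$, and carries a jump smaller than $n_0+\delta$. The level is then still inside $(b-m,b)$. It follows that $D(b,m)_{ij}>0$.

These facts imply that $Y=D(b,m)^{-1}$ has a negative entry. Indeed, suppose that $Y\ge0$. For $l\ne j$, the $(l,j)$ entry of $D(b,m)Y=I$ forces $Y_{lj}=0$, and the $(i,j)$ entry forces $Y_{jj}=0$ as well. Then $Y$ has a zero column, which is impossible.

Suppose now that nonnegative $\varepsilon$-representations of one dimension $d$ exist for every $\varepsilon>0$. For any $k$, choose

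$$n_0<m_1<b_1<m_2<b_2<\dots<m_k<b_k<n.$$

Let $(i_s,j_s)$ be the position of a negative entry of $W(b_s)W(m_s)^{-1}=D(m_s,b_s)^{-1}$. Use (11) with $K(b,m)=W(b)W(m)^{-1}$ and $\varepsilon=1/p$. The hypotheses of Lemma 5.2 hold, so $k<3^{2d+N}$. As $k$ is arbitrary, this is a contradiction. The result follows because $d_+(n,\varepsilon)$ is monotone in $\varepsilon$. $\square$

**Remark 5.5.** The condition $n>n_0$ cannot be dropped. If $n\le n_0$, every change of phase carries the level over the upper barrier. Then $D(b,m)$ is diagonal, its entries are ratios of scalar scale functions, and $d_+(n)\le N$.

## 6 Conclusion

An irreducible lattice MAP has scale representations of bounded dimension exactly when $r_1=r_2$. It has nonnegative ones exactly when $r_1=1$, and this remains true if a small fixed relative error is allowed. For $N\ge2$, the hypothesis behind (1) and the hypothesis needed for a nonnegative scale function therefore exclude each other.

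These results concern formulas that separate the variables $b$ and $a+b$. They do not say that exit probabilities are hard to compute accurately. For instance, (4) expresses $D_{a,b}$ as a product of $a$ nonnegative matrices.

Two questions remain open. For a fixed error $\varepsilon_0$, the bounds in Theorem 5.1 differ by a factor of order $\log\log\log n$. For singular $A_{-1}$ with $r_1\ge2$, we have found the order of $d_+(n)$ but not its leading constant.
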